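\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{\textbf{Universality of the Gram matrix in block dependent linear models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Universality theorems for high-dimensional regression usually treat one functional at a time, such as the minimum of an objective or the risk of an estimator. Under Gaussian noise, the laws of these functionals are determined by the Gram matrix of the design. We show that the Gram matrix is itself universal. We study the block dependent designs of Lahiry and Sur, with bounded blocks, when the covariates contain a Gaussian component of any fixed variance and $p/n$ has a positive limit below a constant depending on that variance. Every such design is a rotated Gaussian matrix up to $o(\sqrt n)$ in operator norm. For identically distributed blocks, the standardized Gram matrix obeys a trichotomy. It is asymptotically singular to its Gaussian counterpart if a third moment is nonzero, and contiguous to it otherwise. The two are close in total variation exactly when four moments match. Under contiguity, every high-probability statement about every procedure based on the sufficient statistics transfers from the Gaussian design. The approximation error then improves to the optimal order $\sqrt{\log n}$, and the two regression experiments are asymptotically equivalent in Le Cam's sense. Some restriction on the design is necessary: for discrete covariates the approximation fails at every positive aspect ratio.
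\end{abstract}

\section{Introduction}

When the number of features $p$ is proportional to the number of samples $n$, many regression estimators admit an exact asymptotic description. Such descriptions are usually derived for Gaussian designs and then extended by a universality theorem. Lahiry and Sur \cite{LS24} proved one for designs whose rows consist of independent blocks, with arbitrary uncorrelated dependence inside a block. They showed that the Lasso and ridge have the same optimal value and the same risk as under a Gaussian design. Their broader aim was to determine how much of the Gaussian theory survives such dependence.

Existing methods address that question case by case. They use a variational formula, or some stability of the quantity being studied. They say little about, for example, the number of local minima of a nonconvex objective, the mixing time of a posterior sampler, or the minimax risk under an arbitrary loss.

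These quantities nevertheless have a common source. Consider the linear model
\begin{equation}\label{model}
Y=\mathcal X\beta_0+\xi,\qquad \xi\sim N(0,\sigma^2I_n),
\end{equation}
with $\xi$ independent of $\mathcal X$. The likelihood depends on the data through $(\mathcal X^T\mathcal X,\mathcal X^TY,\|Y\|^2)$. Given $\mathcal X$, the law of this triple depends only on $\mathcal X^T\mathcal X$. One comparison theorem for the law of the Gram matrix would therefore cover every likelihood-based procedure.

The Gram matrix is a sum of $n$ independent terms in dimension about $p^2/2$, and its central limit theorem in total variation stops at $p\asymp n^{1/3}$ \cite{JL15,BDER16,BG18}. We show that comparison with the Wishart law continues up to $p\asymp n$. Informally:

\medskip
\textit{Let $X$ be an isotropic block dependent design whose covariates have a Gaussian component, and let $p/n$ tend to a small positive constant. There are a standard Gaussian matrix $G$ and an orthogonal matrix $O$ with}
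\[
\|OX-G\|=o_P(\|G\|).
\]
\textit{If the third moments vanish, the standardized Gram matrices of $X$ and $G$ have the same events of probability tending to one.}

\subsection{Outline of the results}
Section \ref{examples} revisits the examples of \cite{LS24}, and Section \ref{prelim} states our assumptions. The theorems are in Section \ref{main}. Section \ref{illus} shows where they stop being true, and Section \ref{lit} discusses earlier work. Section \ref{proofs} reduces the theorems to three estimates for a spiked Gaussian matrix, which are proved in the Appendix. Section \ref{disc} lists what remains open.

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. The matrix $G\in\R^{n\times p}$ has i.i.d.\ $N(0,1)$ entries, and $g,g'$ are independent standard Gaussian vectors or scalars. The constants $c,C$ may depend on the fixed parameters $s,K,d,\kappa$ below, but not on $n$. ``With high probability'' means with probability tending to one.

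\section{Examples of block dependent designs}\label{examples}

\begin{definition}
A random matrix $X\in\R^{n\times p}$ is a block dependent design with parameter $d$ if its rows are i.i.d.\ and a row splits into mutually independent blocks $x^1,\dots,x^m$ of sizes $d_1,\dots,d_m\le d$.
\end{definition}

We will require each block to have a Gaussian component. Every finite mixture of nondegenerate Gaussians has one. So do the three examples of \cite{LS24} when their covariates are recorded with Gaussian error. The model \eqref{model} always refers to the covariates as recorded.

\subsection{Additive regression}
Let $\phi_1,\phi_2,\dots$ be the nonconstant trigonometric basis functions on $[0,1]$, and let $U_j$ be independent uniform covariates. Perturbing the features gives the blocks
\[
x^j=\sqrt{1-s}\,(\phi_1(U_j),\dots,\phi_d(U_j))+\sqrt s\,g.
\]
For $d\ge3$ and $s<1$ some third moment is nonzero, because $\E[\cos^2(2\pi U_j)\cos(4\pi U_j)]=1/4$. If only odd frequencies are used, all third moments vanish.

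\subsection{Functional regression}
Here a block consists of the first $d$ Karhunen--Lo\`eve scores of a random curve. If the curve is observed in white noise, each score acquires an independent Gaussian error. A Gaussian component remains after the scores are scaled to unit variance. The third moments vanish whenever the law of the curve is symmetric.

\subsection{Block dependent covariates in GWAS}
The toy model of linkage disequilibrium in \cite{LS24} draws a block uniformly from $\{\pm\sqrt d\,e_1,\dots,\pm\sqrt d\,e_d\}$. Its third moments vanish and its fourth moments are not Gaussian. With measurement error it falls under our theorems. Without error it is a counterexample to them, by Proposition \ref{discrete}.

\section{Preliminaries}\label{prelim}

\subsection{Assumptions}
Fix $s\in(0,1]$, $K>0$ and $d\ge1$. The block laws may depend on $j$ and $n$.

\begin{assumption}\label{A1}
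The design is block dependent with parameter $d$. Each block is centered, has identity covariance, and has the law of $b+\sqrt s\,g$. Here $b$ is independent of $g$ and $\E e^{\langle u,b\rangle}\le e^{K\|u\|^2/2}$ for all $u$.
\end{assumption}

The law of $b$ may be discrete, singular or skewed. The assumption forces $K\ge1-s$, so $G$ satisfies it too.

\begin{assumption}\label{A2}
We have $p/n\to\kappa\in(0,1)$ and $\kappa/(1-\kappa)\le c_0(s/K)^2$, where $c_0>0$ is an absolute constant fixed in Appendix \ref{second}.
\end{assumption}

\subsection{Standardization}
It is common to orthonormalize each group of columns before fitting. Let $X_j\in\R^{n\times d_j}$ be the $j$th group. The Gram--Schmidt procedure gives $X_j=\hat X_jR_j$, where $\hat X_j^T\hat X_j=nI$ and $R_j$ is upper triangular with positive diagonal. Put
\[
\hat X=(\hat X_1,\dots,\hat X_m),\qquad \cC(X)=\hat X^T\hat X/n .
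\]
For $d=1$, $\cC(X)$ is the uncentered sample correlation matrix. Standardization is needed for the comparison of laws, because the diagonal blocks of $X^TX$ reveal the fourth moments.

\subsection{Modes of comparison}
Two sequences of laws $P_n,P_n'$ are \emph{mutually contiguous} if $P_n(A_n)\to0$ is equivalent to $P_n'(A_n)\to0$ for every sequence of events $A_n$. They are \emph{asymptotically singular} if $\TV(P_n,P_n')\to1$.

Two sequences of experiments are \emph{asymptotically equivalent} if each can be simulated from the other by a parameter-free Markov kernel, with total variation error tending to zero uniformly in the parameter. They then have the same asymptotic minimax and Bayes risks for all uniformly bounded losses.

\section{Main result}\label{main}

Assumptions \ref{A1} and \ref{A2} hold throughout this section. The first theorem needs no moment matching beyond isotropy.

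\begin{theorem}\label{strong}
One can construct $X$, $G$ and a random orthogonal $n\times n$ matrix $O$ on one probability space so that
\[
\E\|OX-G\|=o(\sqrt n).
\]
\end{theorem}

The second theorem compares laws.

\begin{theorem}\label{compare}
Let $X^0$ and $X^1$ be two designs with the same block sizes.
\begin{enumerate}
\item[(i)] If corresponding blocks have the same moments up to order three, then $\cC(X^0)$ and $\cC(X^1)$ are mutually contiguous.
\item[(ii)] If the moments agree up to order four and the third moments vanish, then $\TV(\cC(X^0),\cC(X^1))=O(n^{-1/4})$.
\item[(iii)] The unstandardized Gram matrices are mutually contiguous if the moments agree up to order four. Their total variation distance is $O(n^{-1/2})$ if the moments agree up to order six.
\end{enumerate}
\end{theorem}

Against the Gaussian design, the moment conditions in (i) and (ii) are exact.

\begin{corollary}\label{tri}
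Let all blocks have one fixed law $\mu$.
\begin{enumerate}
\item[(a)] If some third moment of $\mu$ is nonzero, then $\cC(X)$ and $\cC(G)$ are asymptotically singular.
\item[(b)] If the third moments vanish but the fourth moments are not Gaussian, they are mutually contiguous, and their total variation distance is bounded away from zero.
\item[(c)] If the moments of $\mu$ are Gaussian up to order four, their total variation distance tends to zero.
\end{enumerate}
\end{corollary}

Contiguity also sharpens Theorem \ref{strong} and settles the decision-theoretic comparison.

\begin{corollary}\label{lecam}
Suppose that all third moments vanish.
\begin{enumerate}
\item[(i)] There is a coupling with $\|OX-G\|\le C\sqrt{\log n}$ with high probability.
\item[(ii)] The experiments of observing $(\mathcal X,Y)$ in \eqref{model} with $\mathcal X=\hat X$ and with $\mathcal X=\hat G$ are asymptotically equivalent over the whole parameter space $\beta_0\in\R^p$, $\sigma>0$.
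\end{enumerate}
\end{corollary}

Finally we state the consequences for estimators. A \emph{regression statistic} is any measurable, possibly randomized, function of $(\mathcal X^T\mathcal X,\mathcal X^TY,\|Y\|^2)$. It may depend on $n$, $\beta_0$ and $\sigma$.

\begin{corollary}\label{reg}
\begin{enumerate}
\item[(i)] Fix $\sigma$ and $\rho$. Let $\Delta_n=\|OX-G\|/\sqrt n$ in either coupling above, and let $\xi$ be independent of $(X,O,G)$. Then $\xi'=O\xi$ has the law of $\xi$ and is independent of $G$. Put
\[
\mathcal R_X(\beta)=\frac1{2n}\|X\Sigma^{1/2}(\beta_0-\beta)+\xi\|^2,
\]
and define $\mathcal R_G$ likewise from $(G,\xi')$. With high probability,
\[
\sup_{\|\Sigma\|,\|\beta_0\|,\|\beta\|\le\rho}\Big(|\mathcal R_X(\beta)-\mathcal R_G(\beta)|+\|\nabla\mathcal R_X(\beta)-\nabla\mathcal R_G(\beta)\|\Big)\le C_{\rho,\sigma}\Delta_n .
\]
\item[(ii)] Suppose that all third moments vanish. A statement about regression statistics holds with high probability for $\mathcal X=\hat X$ if and only if it does for $\mathcal X=\hat G$. If the fourth moments are Gaussian too, its probabilities under the two designs differ by $O(n^{-1/4})$.
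\end{enumerate}
\end{corollary}

Part (i) compares the penalized objectives for all penalties, signals and covariances on a single event. The penalty may be nonconvex, and the penalty and the signal may be chosen after seeing the design. Part (ii) requires no continuity or stability of the statistic. It applies to selected models, solution paths, counts of local minima and mixing times.

\section{Illustration}\label{illus}

Two examples mark the limits of these results. The first shows that a condition such as Assumption \ref{A2} is unavoidable.

\begin{proposition}\label{discrete}
Let $p/n\to\kappa\in(0,1)$ and $q\ge2$. Let $X=B+\sqrt s\,G_0$, where $G_0$ is standard Gaussian and each entry of $B$ takes at most $q$ values. Put $\delta=c\sqrt\kappa\,q^{-6/\kappa}$, with $c$ a small absolute constant. If $0\le\sqrt s\le\delta/4$, then under every coupling of $X$ and $G$,
\[
\inf_{O\in O(n)}\|OX-G\|\ge\delta\sqrt n/2\quad\text{with high probability.}
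\]
\end{proposition}

The discrete GWAS design thus has a universal ridge risk, by \cite{LS24}, but its Gram matrix is not universal. After a small measurement error is added, the conclusion of Theorem \ref{strong} holds for $\kappa\le cs^2$ and fails for $\kappa\ge C/\log(1/s)$, with $c,C$ depending only on $d$.

The second example shows that the rate in Corollary \ref{lecam}(i) is optimal. Take i.i.d.\ entries with $\E x^4\ne3$. Cram\'er's moderate deviation theorem gives
\[
\max_j\|X_j\|=\sqrt n+(1+o_P(1))\sqrt{(\E x^4-1)(\log p)/2}.
\]
Rotations preserve column norms. Comparing with the same formula for $G$ shows that $\|OX-G\|\ge c\sqrt{\log n}$ with high probability under every coupling.

\section{Related Literature}\label{lit}

Universality of regularized regression and related optimization problems was developed in \cite{KM11,OT18,MS22,HS23}, among other works. Block dependence was treated in \cite{LS24}, and Tsuda and Imaizumi \cite{TI24} allowed larger blocks and robust losses. More recently, Koehler and Sohn \cite{KS26} proved universality of constrained least squares under concentration hypotheses. Zhang, Louart, Tiomoko and Liao \cite{ZLTL26} described convex empirical risk minimizers under a Poincar\'e inequality. These results cover designs and aspect ratios that ours do not. Their conclusions concern particular functionals, and Proposition \ref{discrete} shows that they cannot in general be upgraded to statements about the whole Gram matrix.

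The closest results on the law of the Gram matrix are central limit theorems. A Wishart matrix is close in total variation to a symmetric Gaussian matrix when $p^3=o(n)$ \cite{JL15,BDER16}, and this range is sharp. Bubeck and Ganguly \cite{BG18} extended this, up to logarithms, to the off-diagonal part for i.i.d.\ log-concave entries. Ch\'etelat and Wells \cite{CW19} approximated the Gaussian Wishart law at larger $p=o(n)$. We know of no earlier comparison of non-Gaussian and Gaussian Gram laws with $p\asymp n$. A universal phase has been predicted for the related problem of extensive-rank matrix denoising \cite{Sem24,BCKO25}.

Several ingredients of the proof come from other problems. Gaussian components were used for local eigenvalue statistics in \cite{Joh01,BP05}, and moment matching in \cite{TV12}. Second moment bounds for spiked matrices appear in \cite{PWBM18}. Log-normal limits for their likelihood ratios are proved in \cite{OMH13,BM18}. Our graph expansion is in the spirit of Janson's small subgraph conditioning \cite{Jan95} and of the contraction criterion of Nualart and Peccati \cite{NP05}. Lemma \ref{op} uses an elementary form of the separator bounds for graph matrices \cite{AMP16}. The new steps are the reduction of a row replacement to a spiked model, and the use of the invariance of $\cC$ to cancel the leading error.

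\section{Proofs}\label{proofs}

We interpolate between the two block laws. The derivative along the interpolation involves at most three rows. By rotation invariance, those rows appear as a spike of bounded rank inside the Gaussian component of the other rows. Assumption \ref{A2} places the spike below its detection threshold, where its likelihood ratio can be computed accurately. For standardized designs, an exact invariance then removes the largest term.

\subsection{Reduction to a spiked matrix}

Let $X^0,X^1$ have block laws $\mu_j^0,\mu_j^1$. For $\tau\in[0,1]$, let $X^\tau$ have block laws $(1-\tau)\mu_j^0+\tau\mu_j^1$. It satisfies Assumption \ref{A1}, and all constants below are uniform in $\tau$. Put
\[
s_0=s-\tfrac12\min(s,K),\qquad L=3K/s,\qquad N=n-p .
\]
A block of $X^\tau$ can be written as $\sqrt{s_0}(z+g)$, with $z=(b+\sqrt{s-s_0}\,g')/\sqrt{s_0}$. The vector $z$ is centered, has covariance $\varsigma I$ with $\varsigma=1/s_0-1\le L$, and satisfies $\E e^{\langle u,z\rangle}\le e^{L\|u\|^2/2}$. Let $\zeta_j$ be its law, and let $\nu_j=\partial_\tau\zeta_j$. If the moments of $\mu_j^0$ and $\mu_j^1$ agree up to order $k$, then $\nu_j$ annihilates all polynomials of degree at most $k$.

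Fix $r\in\{1,2,3\}$. Let $\pi_j=\zeta_j^{\otimes r}$, a law on $\R^{r\times d_j}$, and let $\Pi=\bigotimes_j\pi_j$, a law on $\R^{r\times p}$.

\begin{definition}
A family $\omega=(\omega_j)_{j\le m}$ of signed measures on $\R^{r\times d_j}$ has \emph{type} $(k,k_*)$ if every $\omega_j$ satisfies
\begin{equation}\label{adm}
\int e^{\langle u,y\rangle}|\omega_j|(dy)\le Ce^{L\|u\|_F^2}\quad\text{for all }u,
\end{equation}
annihilates all polynomials of degree less than $k$, and annihilates all left $O(r)$-invariant polynomials of degree less than $k_*$. We put
\[
\Omega[\omega]=\sum_{j}\omega_j\otimes\bigotimes_{i\ne j}\pi_i .
\]
\end{definition}

The left $O(r)$-invariant polynomials in $y$ are exactly the polynomials in $y^Ty$.

Let $t$ be a function on $\R^{n\times p}$ that is invariant under left multiplication by $O(n)$. Assume either that $t$ is measurable with values in $[0,1]$, or that it is $1$-Lipschitz in operator norm. Let $\bar t(Z)$ be the expectation of $t(X^\tau)$ when the $z$-parts of the first $r$ rows are fixed at $Z\in\R^{r\times p}$. Since $t$ is symmetric in the rows,
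\begin{equation}\label{deriv}
\E t(X^\tau)=\int\bar t\,d\Pi,\qquad
\frac{d}{d\tau}\E t(X^\tau)=n\int\bar t\,d\Omega\big[(\nu_j\otimes\zeta_j^{\otimes(r-1)})_j\big].
\end{equation}

Let $Q$ be a uniformly distributed $N\times r$ matrix with orthonormal columns. Let $\Xi$ be an independent $N\times p$ standard Gaussian matrix.

\begin{lemma}\label{spike}
There is a function $h$ on $\R^{N\times p}$ with $\bar t(Z)=\E h(QZ+\Xi)$ for all $Z$. It takes values in $[0,1]$, or is $1$-Lipschitz in operator norm, whenever $t$ has that property.
\end{lemma}

\begin{proof}
Let $Z_*$ be the $z$-part of the other $n-r$ rows, and put $Z_\circ=(Z_*^TZ_*)^{1/2}$. The $n\times p$ matrices $\binom{Z}{Z_*}$ and $\binom{QZ}{Z_\circ}$ have the same Gram matrix, so they differ by a left rotation. This rotation preserves $t$ and the law of the independent Gaussian part. Hence we may take
\[
h(H)=\E\, t\left(\sqrt{s_0}\binom{H}{Z_\circ+G_\circ}\right),
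\]
where $G_\circ$ is a $p\times p$ standard Gaussian matrix.
\end{proof}

\subsection{Cancelling the leading term}

\begin{lemma}\label{cancel}
Let $t$ be a $[0,1]$-valued function of $\cC(X)$. The family in the second formula of \eqref{deriv} can be replaced by the following ones, which do not depend on $t$.
\begin{enumerate}
\item[(a)] If moments agree up to order three and $r=2$: by $\omega+n^{-1}\omega'$, where $\omega$ has type $(4,6)$ and $\omega'$ has type $(2,2)$.
\item[(b)] If moments agree up to order four and $r=3$: by $\omega+n^{-1}\omega'+n^{-2}\omega''$, of respective types $(5,8)$, $(4,4)$ and $(2,2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $j$, write $\zeta=\zeta_j$, and regard the block as a row vector $x$. Let $a$ be an upper triangular matrix. For small $\epsilon$, the vector $x(I+\epsilon a)$ has the law of $\sqrt{s_0}(z_\epsilon+g)$. Here $\sqrt{s_0}z_\epsilon$ is the sum of $b(I+\epsilon a)$ and an independent centered Gaussian vector with covariance
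\[
s(I+\epsilon a)^T(I+\epsilon a)-s_0I\succ0 .
\]
The law of $z_\epsilon$ is therefore smooth in $\epsilon$, in total variation. Let $\zeta_a',\zeta_a'',\zeta_a'''$ be its derivatives at $0$. Each has the form $\E[P(b,g')\mathbf 1\{z\in\cdot\}]$ for a polynomial $P$ of bounded degree and coefficients. Each thus satisfies \eqref{adm}, by the Cauchy--Schwarz inequality. Each annihilates affine functions, and
\[
\int y^Ty\,\zeta_a'(dy)=(a+a^T)/s_0 .
\]

Replacing $X_j$ by $X_j(I+\epsilon a)$ does not change $\cC(X)$, so it does not change $\E t$. Differentiate this identity $r$ times at $\epsilon=0$, and use the symmetry of $t$ in the rows. It follows that the measure
\begin{align*}
&\zeta_a'\otimes\zeta_a'+\frac{\zeta_a''\otimes\zeta}{n-1}&&(r=2),\\
&(\zeta_a')^{\otimes3}+\frac{3\,\zeta_a''\otimes\zeta_a'\otimes\zeta}{n-2}+\frac{\zeta_a'''\otimes\zeta\otimes\zeta}{(n-1)(n-2)}&&(r=3)
\end{align*}
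can be added to the $j$th member of the family without changing $\int\bar t\,d\Omega$.

The leading term $(\zeta_a')^{\otimes r}$ annihilates polynomials of degree less than $2r$, and
\[
\int(y^Ty)^{\otimes r}\,d(\zeta_a')^{\otimes r}=r!\,s_0^{-r}(a+a^T)^{\otimes r}.
\]
The map $a\mapsto a+a^T$ is onto the symmetric matrices. Finitely many $r$th tensor powers span all symmetric $r$-tensors over that space. So there are fixed matrices $a_i$ and bounded coefficients $c_i$ such that
\[
\omega_j=\nu_j\otimes\zeta^{\otimes(r-1)}+\sum_ic_i(\zeta_{a_i}')^{\otimes r}
\]
satisfies $\int(y^Ty)^{\otimes r}d\omega_j=0$. This family has type $(4,6)$ in case (a) and type $(5,8)$ in case (b). The remaining terms give $\omega'$ and $\omega''$.
\end{proof}

\subsection{Three estimates}

Let $\cB=\{Z:\|Z\|_F^2\le24Lp\}$. For $\Gamma=\Pi$ or $\Gamma=\Omega[\omega]$, define
\[
\cL\Gamma=\int_{\cB}\E_Q\exp\big(\langle QZ,\Xi\rangle-\tfrac12\|Z\|_F^2\big)\,\Gamma(dZ).
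\]
This is a function of $\Xi$. We write $(\cL\Gamma)_\ell$ for its Hermite component of degree $\ell$. The Gaussian shift formula and the tail bound \eqref{trunc} give
\begin{equation}\label{lr}
\int\E h(QZ+\Xi)\,\Gamma(dZ)=\E[h(\Xi)\,\cL\Gamma]+O(e^{-p}).
\end{equation}
This holds for $0\le h\le1$. It also holds for $1$-Lipschitz $h$ with $\E h(\Xi)=0$, since then $|\E h(QZ+\Xi)|\le\|Z\|_F$.

\begin{lemma}\label{L2}
We have $\sum_\ell2^\ell\|(\cL\Pi)_\ell\|_2^2\le C$. If $\omega$ has type $(k,k_*)$, then
\[
\sum_\ell2^\ell\|(\cL\Omega[\omega])_\ell\|_2^2\le C\big(n^{1-k_*/2}+n^{2-k}+n^{-k/2}+\chi\,n^{(1-k)/2}\big).
\]
Here $\chi=0$ if $k$ is even or all $\zeta_j$ have vanishing third moments, and $\chi=1$ otherwise.
\end{lemma}

\begin{lemma}\label{score}
Let $\omega$ and $\omega'$ have types $(4,6)$ and $(2,2)$. Put $\Lambda=\cL\Pi$ and $\eta=n\cL\Omega[\omega+n^{-1}\omega']$. There is a constant $\sigma_0$ such that, for every $\lambda>0$,
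\[
\limsup_{n\to\infty}\E(|\eta|-\lambda\Lambda)_+\le\E(\sigma_0|g|-\lambda)_+ .
\]
\end{lemma}

\begin{lemma}\label{op}
If $\omega$ has type $(3,4)$, then $\E[h(\Xi)\,\cL\Omega[\omega]]=o(n^{-1/2})$. This is uniform in $\tau$ and in all $h$ that are $1$-Lipschitz in operator norm and satisfy $\E h(\Xi)=0$.
\end{lemma}

\subsection{Universality of the Gram matrix}

\begin{proof}[Proof of Theorem \ref{strong}]
Take $X^0=G$, $X^1=X$ and $r=1$. Then $(\nu_j)$ has type $(3,4)$. Let $t$ be invariant and $1$-Lipschitz in operator norm. Since $\Omega$ has total mass zero, we may center the function $h$ of Lemma \ref{spike}. By \eqref{deriv}, \eqref{lr} and Lemma \ref{op},
\[
|\E t(X)-\E t(G)|=o(\sqrt n)
\]
uniformly in $t$. Let $O$ be Haar distributed and independent of $X$. Averaging over $O$ turns any $1$-Lipschitz function into an invariant one. By Kantorovich duality, the laws of $OX$ and $G$ are therefore at $W_1$ distance $o(\sqrt n)$ for the operator norm. Draw $G$ given $OX$ from an optimal coupling.
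\end{proof}

\begin{proof}[Proof of Theorem \ref{compare}]
For (i), let $A_n$ be any events and put $f_n(\tau)=P(\cC(X^\tau)\in A_n)$. Lemmas \ref{spike} and \ref{cancel}(a), together with \eqref{lr}, give a function $0\le h\le1$ with
\[
f_n'(\tau)=\E[h\eta]+o(1),\qquad \E[h\Lambda]\le f_n(\tau).
\]
Thus $f_n'\le\lambda f_n+\E(|\eta|-\lambda\Lambda)_++o(1)$ for every $\lambda>0$. The middle term is bounded uniformly in $n$ and $\tau$ by Lemma \ref{L2}. If $f_n(0)\to0$, then Gr\"onwall's inequality, Fatou's lemma and Lemma \ref{score} yield
\[
\limsup_nf_n(1)\le e^{\lambda}\,\E(\sigma_0|g|-\lambda)_+ .
\]
The right side tends to zero as $\lambda\to\infty$. Exchanging $X^0$ and $X^1$ proves (i).

For (ii), use Lemma \ref{cancel}(b). By Lemma \ref{L2}, its three families give $L^2$ norms $O(n^{-5/4})$, $O(n^{-1/2})$ and $O(1)$. Uniformly in $A_n$ and $\tau$,
\[
|f_n'(\tau)|\le Cn\big(n^{-5/4}+n^{-1}n^{-1/2}+n^{-2}\big)=O(n^{-1/4}).
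\]

For (iii), use \eqref{deriv} with $r=1$. With four matching moments, $(\nu_j)$ already has type $(4,6)$, and the proof of (i) applies. With six it has type $(7,8)$, and Lemma \ref{L2} gives $|f_n'|\le Cn\cdot n^{-3/2}$.
\end{proof}

\subsection{Consequences and sharpness}

\begin{proof}[Proof of Corollary \ref{tri}]
Only the lower bounds remain. Let $\ell\in\{3,4\}$ be the first order at which the moments of $\mu$ are not Gaussian. Choose a unit vector $\theta\in\R^d$ with $\E\langle\theta,x^1\rangle^\ell\ne\E g^\ell$. The vectors $U_j=\hat X_j\theta/\sqrt n$ are i.i.d.\ unit vectors in $\R^n$.

Let $\Theta$ be uniform on the unit sphere of $\R^n$, and put $\Phi(u)=u^{\otimes\ell}-\E\Theta^{\otimes\ell}$. The statistic
\[
S=\sum_{j\ne k}\langle\Phi(U_j),\Phi(U_k)\rangle=\sum_{j\ne k}\big(\langle U_j,U_k\rangle^\ell-\E\Theta_1^\ell\big)
\]
is a function of $\cC(X)$. Its mean is $m(m-1)\alpha$, where $\alpha=\|\E\Phi(U_1)\|_F^2$.

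We have $R_j\to I$ in probability, and $\|R_j^{-1}\|\le2$ outside an event of probability $e^{-cn}$. It follows that
\[
n^{\ell/2-1}\,\E\sum_iU_{1i}^\ell\to\E\langle\theta,x^1\rangle^\ell,\qquad
\gamma:=\E\langle\Phi(U_1),\Phi(U_2)\rangle^2\le Cn^{-\ell}.
\]
The second bound uses $|\langle U_1,U_2\rangle|\le4\|X_1^TX_2\|/n$ on the good event. Pairing $\E\Phi(U_1)$ with $\sum_ie_i^{\otimes\ell}$, which has norm $\sqrt n$, gives $\alpha\ge cn^{1-\ell}$.

The operator $\E[\Phi(U_1)\otimes\Phi(U_1)]$ has Frobenius norm $\sqrt\gamma$. Hoeffding's variance formula therefore gives $\Var S\le4m^3\alpha\sqrt\gamma+2m^2\gamma$. So $S/(m(m-1)\alpha)$ has mean one and variance $O(n^{\ell/2-2})$. Under the Gaussian design the $U_j$ are uniform, and the same statistic has mean zero and variance $O(n^{\ell-4})$.

For $\ell=3$, Chebyshev's inequality proves singularity. For $\ell=4$, the means differ by one while the second moments are bounded. The Cauchy--Schwarz inequality then bounds the total variation distance from below.
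\end{proof}

\begin{proof}[Proof of Corollary \ref{lecam}]
Write $X=\hat XR$ and $G=\hat GR_G$, with $R$ and $R_G$ block diagonal. With high probability, $\|X\|,\|G\|\le C\sqrt n$ \cite{Ver12}. Bernstein's inequality and a union bound give $\|R-I\|,\|R_G-I\|\le C\sqrt{(\log n)/n}$ with high probability.

Let $O$ be Haar distributed and let $R'$ be a copy of $R_G$, with $X,O,R'$ independent. Put $\tilde X=O\hat XR'$. Then $\|\tilde X-OX\|\le C\sqrt{\log n}$ with high probability. The matrix $\hat G$ is left rotation invariant and independent of $R_G$. Hence one Markov kernel produces $\tilde X$ from $\cC(X)$ and $G$ from $\cC(G)$. By Theorem \ref{compare}(i), $\tilde X$ and $G$ are mutually contiguous.

Let $A^+$ be the neighborhood of $A$ of Frobenius radius $\sqrt{\log n}$. If $P(\tilde X\in A_n)$ is bounded away from zero, then so is $P(G\in A_n)$. Gaussian isoperimetry then gives $P(G\in A_n^+)\to1$. Therefore
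\[
\sup_A\{P(\tilde X\in A)-P(G\in A^+)\}\to0 .
\]
Strassen's theorem \cite{Str65} provides a coupling with $\|\tilde X-G\|_F\le\sqrt{\log n}$ with high probability. This proves (i).

On the segment from $\tilde X$ to $G$, every block has Gram matrix $n(I+o(1))$. The standardization map is $C$-Lipschitz in Frobenius norm there. Since $\cC(\tilde X)=\cC(X)$, we obtain $\|\cC(X)-\cC(G)\|_F\to0$ in probability. Also, $\cC(G)\succeq cI$ with high probability because $\kappa<1$.

In either experiment, a sufficient statistic consists of $\cC$, the least squares estimator, and the residual sum of squares. Given $\cC$, the last two are independent, with laws $N(\beta_0,\sigma^2(n\cC)^{-1})$ and $\sigma^2\chi^2_{n-p}$. Consider the kernel that keeps these two and redraws $\cC$ from the coupling. In either direction its error is at most
\[
\E\,\TV\big(N(0,\cC(X)^{-1}),N(0,\cC(G)^{-1})\big).
\]
This does not depend on $(\beta_0,\sigma)$, and it tends to zero by Pinsker's inequality.
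\end{proof}

\begin{proof}[Proof of Corollary \ref{reg}]
Given $(X,O,G)$, the vector $O\xi$ has law $N(0,\sigma^2I)$. The function $\mathcal R_X$ is unchanged if $(X,\xi)$ is replaced by $(OX,\xi')$. Part (i) follows by expanding the square, since $\|G\|$ and $\|\xi'\|$ are $O(\sqrt n)$ with high probability. For (ii), a regression statistic is obtained from $\cC$ by the same Markov kernel under both designs. Kernels preserve contiguity and do not increase total variation.
\end{proof}

\begin{proof}[Proof of Proposition \ref{discrete}]
Split $G=(G_1,G_2)$, where $G_1$ has $\lfloor p/2\rfloor$ columns, and split $B$ in the same way. With high probability, $\|G\|,\|G_0\|\le2\sqrt n$ and $G_1^TG_1\succeq nI/16$. On this event, $\|OB-G\|\le\delta\sqrt n$ implies
\[
\|G_1^TG_2-B_1^TB_2\|_F\le5\delta n\sqrt p .
\]
Given $G_1$, the matrix $G_1^TG_2$ is a Gaussian vector of dimension $D\ge p^2/5$, with covariance at least $nI/16$. Multiply its maximal density by the volume of the ball. For each fixed value of $B$, the displayed event then has probability at most $(C\delta/\sqrt\kappa)^D\le q^{-6D/\kappa}$, with $C$ absolute. There are at most $q^{np}$ values of $B$, so the union bound tends to zero. Finally, $\|X-B\|\le2\sqrt{sn}\le\delta\sqrt n/2$.
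\end{proof}

\section{Discussion}\label{disc}

For the designs considered here, universality is a property of the sufficient statistic, and it passes from there to every estimator. The theorems need a Gaussian component, bounded blocks and a small aspect ratio. They therefore complement the results of \cite{LS24} and do not contain them.

Three questions remain. First, for discrete covariates with error variance $s$, we locate the critical aspect ratio only between the orders $s^2$ and $1/\log(1/s)$. Second, we expect that a smooth density can replace the Gaussian component, but Lemma \ref{spike} uses exact rotation invariance. Third, in case (b) of Corollary \ref{tri} we do not identify the limiting likelihood ratio. For $d=1$ we conjecture that the sum of the fourth powers of the sample correlations is asymptotically sufficient for testing $X$ against $G$.

\appendix
\section{Proof of the Lemmas}

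Throughout, $\Gamma$ is $\Pi$ or $\Omega=\Omega[\omega]$, and $m\asymp p\asymp N\asymp n$.

\subsection{The second moment}\label{second}

The identity $e^{a\|y\|^2}=\E e^{\sqrt{2a}\langle g,y\rangle}$ and \eqref{adm} give
\[
\int e^{\|Z\|_F^2/(8L)}\,d|\Gamma|\le Cm\,2^{rp/2}.
\]
Hence, for each fixed $q$,
\begin{equation}\label{trunc}
\int_{\cB^c}(1+\|Z\|_F)^q\,d|\Gamma|\le C_qe^{-p}.
\end{equation}

For an $r\times r$ matrix $M$ and $\alpha,\beta\in\{\pi_j,\omega_j\}$, put
\[
\varphi_{\alpha\beta}(M)=\iint e^{\langle y,My'\rangle}\alpha(dy)\beta(dy'),\qquad \varphi_j=\varphi_{\pi_j\pi_j}.
\]
The same identity shows that these functions are analytic and uniformly bounded on the complex ball $\|M\|\le1/(4L)$. For real $M$ in that ball, it combines with Jensen's inequality to give
\begin{equation}\label{envelope}
1\le\varphi_j(M)\le(1-L^2\|M\|^2)^{-rd_j/2}\le e^{rd_jL^2\|M\|^2}.
\end{equation}
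By Taylor's theorem, $\varphi_j=1+O(\|M\|^2)$. If $\omega$ has type $(k,k_*)$, then $\varphi_{\alpha\beta}=O(\|M\|^k)$ whenever $\alpha$ or $\beta$ equals $\omega_j$.

Let $\Psi_\Gamma(M)=\iint e^{\langle Z,MZ'\rangle}\Gamma(dZ)\Gamma(dZ')$. Then $\Psi_\Pi=\prod_j\varphi_j$ and
\begin{equation}\label{Psi}
\Psi_\Omega=\sum_j\varphi_{\omega_j\omega_j}\prod_{i\ne j}\varphi_i+\sum_{j\ne j'}\varphi_{\omega_j\pi_j}\varphi_{\pi_{j'}\omega_{j'}}\prod_{i\ne j,j'}\varphi_i .
\end{equation}

\begin{proof}[Proof of Lemma \ref{L2}]
Let $M=Q^TQ'$, where $Q'$ is an independent copy of $Q$. The Hermite generating function gives
\[
\sum_\ell2^\ell\|(\cL\Gamma)_\ell\|_2^2=\E\iint_{\cB\times\cB}e^{2\langle Z,MZ'\rangle}\Gamma(dZ)\Gamma(dZ').
\]
Each entry of $M$ is distributed as a coordinate of a uniform unit vector in $\R^N$. Thus $P(\|M\|>u)\le18e^{-Nu^2/18}$, and
\begin{equation}\label{Mmom}
\E\big[\|M\|^qe^{N\|M\|^2/36}\big]\le C_qn^{-q/2}.
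\end{equation}
We choose $c_0$ so that Assumption \ref{A2} implies $768L^2p\le N/36$ for large $n$.

\medskip\noindent\textbf{Step 1: Localization.}
Let $\mathcal E=\{\|M\|\le1/(16L)\}$. Off $\mathcal E$, the exponent is at most $48Lp\|M\|\le N\|M\|^2/36$, so this region contributes $O(e^{-cn})$. On $\mathcal E$, removing the restriction to $\cB\times\cB$ also costs $O(e^{-cn})$. This follows from the Cauchy--Schwarz inequality, \eqref{trunc}, the preceding bounds at $4M$ applied to $|\omega_j|$ and $\pi_j$, and \eqref{Mmom}.

It remains to bound $\E[\mathbf 1_{\mathcal E}\Psi_\Gamma(2M)]$. By \eqref{envelope} and \eqref{Mmom}, this is $O(1)$ for $\Gamma=\Pi$. Likewise, the second sum in \eqref{Psi} contributes $O(n^{2-k})$.

\medskip\noindent\textbf{Step 2: The first sum.}
The quadratic Taylor term of $\log\varphi_i(2M)$ is $2\varsigma^2d_i\|M\|_F^2$. Hence, on $\mathcal E$,
\[
\prod_{i\ne j}\varphi_i(2M)=w_j(M)\big(1+P_j(M)\big)+O\Big(\big(n\|M\|^4+n^2\|M\|^6\big)e^{N\|M\|^2/36}\Big).
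\]
Here $w_j(M)=\exp(2\varsigma^2(p-d_j)\|M\|_F^2)$, and $P_j$ is a homogeneous cubic with $|P_j(M)|\le Cn\|M\|^3$. The cubic is zero if the third moments vanish. We multiply by $\varphi_{\omega_j\omega_j}(2M)$ and take the expectation of each of the three terms.

The remainder contributes $O(n^{-k/2-1})$ by \eqref{Mmom}.

The cubic term contributes $O(n^{-(k+1)/2})$. If $k$ is even, the degree $k$ term of $\varphi_{\omega_j\omega_j}$ drops out by the symmetry $M\mapsto-M$. The bound then improves to $O(n^{-k/2-1})$.

Finally, the function $\mathbf 1_{\mathcal E}w_j$ and the law of $M$ are invariant under left and right multiplication by $O(r)$. In the main term we may therefore replace $\omega_j$ by its $O(r)$-average. That average annihilates all polynomials of degree less than $k_*$, so the main term is $O(n^{-k_*/2})$. Summing over $j$ completes the proof.
\end{proof}

\subsection{Expansion in connected graphs}\label{graphs}

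For $f\in(\R^{N\times p})^{\otimes\ell}$, let $I_\ell(f)$ be the degree $\ell$ Hermite component of $\langle f,\Xi^{\otimes\ell}\rangle$. We call the $\ell$ indices of $f$ its \emph{legs}. The \emph{symbol} of $\sum_\ell I_\ell(f_\ell)$ is the formal series $\sum_\ell\langle f_\ell,H^{\otimes\ell}\rangle$ in $H\in\R^{N\times p}$. Multiplication of symbols corresponds to the Wick product
\[
I_\ell(f)\diamond I_{\ell'}(f')=I_{\ell+\ell'}(f\otimes f').
\]
In this subsection the degree $\ell$ is fixed, and constants may depend on it. By \eqref{trunc}, $(\cL\Gamma)_\ell$ equals $I_\ell(f^Q_\ell)$ up to an exponentially small error, where
\[
f_\ell^Q=\frac1{\ell!}\int\E(QZ)^{\otimes\ell}\,\Gamma(dZ).
\]

\medskip\noindent\textbf{Step 1: A Gaussian frame.}
Let $W\in\R^{N\times r}$ have i.i.d.\ $N(0,1/N)$ entries, and define $f_\ell^W$ with $W$ in place of $Q$. We claim that
\begin{equation}\label{frame}
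\|f_\ell^Q-f_\ell^W\|_F\le Cn^{-1}n^{(2-k)/4},
\end{equation}
where $(k,k_*)$ is the type of $\omega$, with $k\ge2$. For $\Gamma=\Pi$ we put $k=2$.

Write $W=QD$, where $D=(W^TW)^{1/2}$ is independent of $Q$. We have $\E\|D-I\|^q=O(N^{-q/2})$ and $\E D-I=-\frac12\E(D-I)^2=O(1/N)$. Consider the finite-dimensional space of homogeneous polynomials of degree $\ell$ on $r\times r$ matrices. On this space, the operators
\[
\mathcal D_1P(M)=\E_DP(DM)-P(M),\qquad \mathcal D_2P(M)=\E_DP(MD)-P(M)
\]
therefore have norm $O(1/N)$. Expanding the square gives
\[
\ell!\,\|f_\ell^Q-f_\ell^W\|_F^2=\E\,\mathcal D_1\mathcal D_2P(Q^TQ'),
\]
where $P$ is the degree $\ell$ Taylor term of $\Psi_\Gamma$. On the complex ball $\|M\|\le n^{-1/2}$, we have $|\Psi_\Gamma|\le Cn^{1-k/2}$ by \eqref{Psi} and the bounds preceding it. Cauchy's estimate gives $|P(M)|\le Cn^{1-k/2}\|\sqrt nM\|^\ell$. Now \eqref{Mmom} proves \eqref{frame}.

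\medskip\noindent\textbf{Step 2: Cumulants.}
The symbol of $\sum_\ell I_\ell(f_\ell^W)$ is $\int\exp(\|HZ^T\|_F^2/2N)\,\Gamma(dZ)$. Define the formal series
\[
\mathcal F_\epsilon(H)=\log\int\exp\big(\|HZ^T\|_F^2/2N\big)\,\bigotimes_j(\pi_j+\epsilon\omega_j)(dZ),
\]
and put $\mathcal F=\mathcal F_0$ and $\mathcal T=\partial_\epsilon\mathcal F_\epsilon|_{\epsilon=0}$. The symbols for $\Pi$ and $\Omega$ are then $e^{\mathcal F}$ and $e^{\mathcal F}\mathcal T$.

We have $\|HZ^T\|_F^2=\sum_{i,\alpha,a,a'}H_{ia}H_{ia'}Z_{\alpha a}Z_{\alpha a'}$. The Leonov--Shiryaev formula \cite{LS59} expresses a joint cumulant of products as a sum of products of cumulants, over those partitions of the factors that connect all the products. Hence the degree $2e$ part of $\mathcal F_\epsilon$ is a finite linear combination of terms indexed by connected multigraphs with $e$ edges, loops allowed. The coefficients do not depend on $n$. The term of a graph is built as follows.
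\begin{itemize}
\item Each edge receives labels $i\in[N]$ and $\alpha\in[r]$, and contributes a factor $1/N$.
\item Each vertex receives a block label $j\in[m]$. Each half-edge at that vertex receives a coordinate $a$ in block $j$, and contributes $H_{ia}$.
\item Each vertex contributes the joint cumulant of the variables $Z_{\alpha a}$ on its half-edges. All labels are then summed.
\end{itemize}
One block per vertex suffices because cumulants involving different blocks vanish. All degrees are at least two because the measures are centered. In $\mathcal T$, one \emph{marked} vertex carries the $\epsilon$-derivative of its cumulant. This derivative vanishes in degrees below $k$, and in degree $k$ it is the corresponding moment of $\omega_j$.

\medskip\noindent\textbf{Step 3: The size of a graph.}
A graph with $v$ vertices and $e$ edges defines a tensor $f$ with one leg $(i,a)$ for each half-edge. It has $O(N^em^v)$ nonzero entries, each of size $O(N^{-e})$. A \emph{flattening} of $f$ is the matrix obtained by dividing its legs into two nonempty groups. We claim that
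\begin{equation}\label{flat}
\|f\|_F\le Cn^{-(e-v)/2},\qquad \|\text{any flattening of }f\|\le Cn^{-(e-v)/2-1/2}.
\end{equation}
The first bound is immediate. For the second, connectedness provides an edge or a vertex that touches legs in both groups. The flattening is block diagonal with respect to the label $i$ or $j$ of that edge or vertex. Fixing the label reduces the bound on the number of nonzero entries by a factor of order $n$, which proves the claim.

Note that $e-v=\frac12\sum_{\text{vertices}}(\deg-2)\ge0$. Two improvements hold for the graphs in $\mathcal T$.
\begin{itemize}
\item If $\omega$ has type $(3,4)$, the marked vertex has degree at least three, so $e-v\ge1$.
\item If $\omega$ has type $(4,6)$, every nonzero term has $e-v\ge2$. Indeed, $e-v\le1$ forces the graph to consist of two cycles meeting at the marked vertex. Unmarked vertices then contribute $\varsigma\delta_{\alpha\alpha'}\delta_{aa'}$. Summing over the labels $\alpha$ leaves a multiple of $\int(y^Ty)_{a_1a_2}(y^Ty)_{a_3a_4}\,\omega_j(dy)$, which is zero.
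\end{itemize}

\medskip\noindent\textbf{Step 4: Contractions.}
The diagram formula \cite[Chapter 3]{Jan97} states that $\E\prod_iI_{\ell_i}(f_i)$ is the sum of the contractions of the $f_i$ over all pairings of their legs that join no $f_i$ to itself. We bound these with the following fact.

\medskip
$(*)$ \textit{A complete contraction that joins no tensor to itself is at most the product of the Frobenius norms in absolute value. Suppose that the legs joining $f_1$ to $f_2$ form a nonempty proper subset of the legs of $f_1$. Then $\|f_1\|_F$ may be replaced by the operator norm of the corresponding flattening.}

\medskip\noindent
To see this, contract two tensors at a time along all their shared legs, starting with $f_1$ and $f_2$. At each step use $\|AB\|_F\le\|A\|\|B\|_F\le\|A\|_F\|B\|_F$.

\subsection{The Gaussian limit}

\begin{proof}[Proof of Lemma \ref{score}]
Apply Appendix \ref{graphs} to $\omega$ and to $\omega'$, and let $\mathcal T$ correspond to $\omega+n^{-1}\omega'$ by linearity. Let $F_\ell$ and $T_\ell$ be the variables whose symbols are the degree $\ell$ parts of $\mathcal F$ and $n\mathcal T$. By \eqref{flat} and the bound $e-v\ge2$ for $\omega$, their tensors have Frobenius norm $O(1)$ and flattenings of norm $O(n^{-1/2})$. By \eqref{frame}, the components $\Lambda_\ell$ and $\eta_\ell$ agree, up to $o(1)$ in $L^2$, with the degree $\ell$ parts of
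\begin{equation}\label{wick}
\sum_{q\ge0}\frac{F^{\diamond q}}{q!}\qquad\text{and}\qquad\sum_{q\ge0}\frac{F^{\diamond q}\diamond T}{q!},
\end{equation}
where formally $F=\sum_\ell F_\ell$ and $T=\sum_\ell T_\ell$.

Given any subsequence, pass to a further one along which all covariances among the $F_\ell$ and $T_\ell$ converge. Let $(F_\ell^*,T_\ell^*)_\ell$ be a centered Gaussian family with the limiting covariances. Its members with different $\ell$ are independent.

Expand a joint moment of Wick monomials in the $F_\ell,T_\ell$ by the diagram formula, regarding each factor of each monomial as a separate tensor. By $(*)$, a diagram tends to zero unless these tensors are matched in pairs, with all legs of one joined to all legs of the other. The surviving diagrams give exactly the diagram formula for the same Wick monomials in the $F_\ell^*,T_\ell^*$. So all such joint moments converge.

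In particular, finite subfamilies of $(F_\ell,T_\ell)$ converge in law. Moreover, each Wick monomial in the $F_\ell,T_\ell$ differs from the corresponding Hermite polynomial in those variables by $o(1)$ in $L^2$. Indeed, the second moment of the difference converges to its Gaussian value, which is zero. Thus the parts of \eqref{wick} of any bounded degree converge, in law and in moments, to their starred versions.

In the limit, $F_\ell^*$ and $T_\ell^*$ are the linear terms of the two degree $\ell$ parts, and they are orthogonal to the other terms. Lemma \ref{L2} therefore gives
\[
\sum_\ell\Var F_\ell^*\le C,\qquad \sum_\ell\Var T_\ell^*\le\sigma_0^2
\]
for a constant $\sigma_0$. The same lemma bounds the $L^2$ norms of the parts of $\Lambda$ and $\eta$ above degree $\ell$ by $C2^{-\ell/2}$. With $F^*=\sum_\ell F_\ell^*$ and $T^*=\sum_\ell T_\ell^*$, summing the Wick series gives
\[
(\Lambda,\eta)\ \Longrightarrow\ \Big(\Lambda^*,\ \Lambda^*\big(T^*-\Cov(F^*,T^*)\big)\Big),\qquad \Lambda^*=e^{F^*-\frac12\Var F^*}.
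\]
Under the probability measure with density $\Lambda^*$, the variable $T^*-\Cov(F^*,T^*)$ is centered Gaussian with variance at most $\sigma_0^2$. Since $(\Lambda,\eta)$ is bounded in $L^2$,
\[
\E(|\eta|-\lambda\Lambda)_+\to\E\Big[\Lambda^*\big(|T^*-\Cov(F^*,T^*)|-\lambda\big)_+\Big]\le\E(\sigma_0|g|-\lambda)_+ .\qedhere
\]
\end{proof}

\subsection{Functions that are Lipschitz in operator norm}

\begin{proof}[Proof of Lemma \ref{op}]
The function $h$ is also $1$-Lipschitz in Frobenius norm, so the Gaussian Poincar\'e inequality gives $\|h(\Xi)\|_2\le1$. By Lemma \ref{L2}, the degrees above $\ell_0$ contribute at most $C2^{-\ell_0/2}$ to $\sqrt n\,|\E[h\,\cL\Omega]|$. It therefore suffices to treat one fixed degree $\ell$.

By \eqref{frame}, $\sqrt n(\cL\Omega)_\ell$ is, up to $o(1)$ in $L^2$, a finite linear combination of variables $I_\ell(f)$. Here $f$ is the tensor product of $\sqrt n$ times a graph tensor from $\mathcal T$ with some graph tensors from $\mathcal F$. The marked graph has $e-v\ge1$, so $\|f\|_F\le C$.

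All degrees in the marked graph are at least two, so it contains a cycle. Choose a half-edge on that cycle and leave its leg $(i,a)$ free. This defines a random $N\times p$ matrix
\[
V_{ia}=I_{\ell-1}\big(f((i,a),\cdot)\big).
\]
The gradient of $h$ has nuclear norm at most one. Gaussian integration by parts gives
\[
|\E[h\,I_\ell(f)]|=|\E\langle\nabla h,V\rangle|\le\E\|V\|\le\big(\E\tr(VV^TVV^T)\big)^{1/4}.
\]

Now regard $i$ and $a$ as two separate legs. The first is attached to the edge of the chosen half-edge, and the second to its vertex. That edge and that vertex remain connected through the rest of the cycle. Hence every flattening that separates $i$ from $a$ has an edge or a vertex touching both groups of legs. The proof of \eqref{flat} shows that its norm is $O(n^{-1/2})$.

Apply the diagram formula to
\[
\E\tr(VV^TVV^T)=\sum_{i,i',a,a'}\E[V_{ia}V_{i'a}V_{i'a'}V_{ia'}].
\]
Each term is a complete contraction of four copies of $f$, none joined to itself. The first copy is joined to the second by its leg $a$, but not by its leg $i$. By $(*)$, each term is $O(n^{-1/2})$. Thus $|\E[h\,I_\ell(f)]|\le C_\ell n^{-1/8}$, uniformly in $h$ and $\tau$. Letting first $n$ and then $\ell_0$ tend to infinity completes the proof.
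\end{proof}

\end{document}
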